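# Asymptotic distributions of spatial scan statistics under the alternative hypothesis when the map grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Lin showed that under local alternatives the Poisson spatial scan statistic behaves like the squared maximum of a Gaussian random field. They fixed the map and the cluster candidates and let the population of every unit tend to infinity. We prove two extensions. The first is a finite-sample bound for approximation by a coordinatewise transformed Gaussian field. It allows arbitrary maps, overlapping candidates and Poisson means, with noncentralities up to order $\sqrt{\log N}$ for $N$ candidates. For circular windows on any planar map with $m$ units, the bound vanishes once the expected unit counts dominate $\log m$. Central limit theorems for standardized counts need $\log^3m$. The second extension concerns the circular scan on regular planar maps with comparable populations. There the expected unit counts need only stay away from zero. The approximation of Zhang and Lin holds as soon as the total expected count $M$ diverges, uniformly over alternatives with chi-square noncentrality $O(\log M)$ and relative risks within $(\log\log M)^{-6}$ of one. Examples show that general collections of candidates require both the logarithmic condition and a restriction on overlap.

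*Keywords:* Gaussian random field; increasing domain; local alternatives; power function; spatial scan statistics

## 1. Introduction

The spatial scan test of Kulldorff [10], which goes back to the work of Naus [11] on the line, is a standard tool of disease surveillance. Its distribution under the alternative hypothesis determines which clusters a surveillance system can be expected to find. The test is often applied to maps with many small units, few cases per unit and a very large number of overlapping cluster candidates. This paper studies its distribution in that situation.

Let $S=\{1,\dots,m\}$ index the units. Unit $i$ has at-risk population $n_i>0$ and count $Y_i\sim\text{Poisson}(\mu_i)$, and the counts are independent. Write $Y_C=\sum_{i\in C}Y_i$, $Y=Y_S$ and $p_C=\sum_{i\in C}n_i/\sum_{i\in S}n_i$. Define
$$
r(x,p)=\operatorname{sgn}(x-p)\Big\{2x\log\frac xp+2(1-x)\log\frac{1-x}{1-p}\Big\}^{1/2}.
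$$
The signed root of the likelihood ratio statistic for equal rates inside and outside $C$ is $T_C=\sqrt Y\,r(Y_C/Y,p_C)$, with $T_C=0$ if $Y=0$. For a collection $\mathcal C$ of $N$ candidates, the spatial scan statistic $\Lambda$ satisfies
$$
2\log\Lambda=\max_{C\in\mathcal C}T_C^2 .
$$
The one-sided versions use the positive or negative part of $T_C$.

Zhang and Lin [18, Theorem 2.2] proved that under a local single-cluster alternative, $2\log\Lambda$ converges to the maximum of the squares of a shifted Gaussian vector. They keep $m$ and $\mathcal C$ fixed and let all populations grow at the same rate. Their proof replaces $T_C$ by a standardized count.

Growing collections have been studied in related models. For exponential families under a known null distribution, Frick, Munk and Sieling [7] obtain a Gaussian approximation on the line for windows much larger than $\log^3m$. König, Munk and Werner [9] treat lattices of any dimension with windows much larger than $\log^{12}m$, and they give a power expansion for cubes. Sharpnack and Arias-Castro [14] find the asymptotic power of rectangular scans in Gaussian noise. For arbitrary collections one can apply high-dimensional central limit theorems [2,4] to the standardized counts. Their optimal form was recently found by Chernozhukov, Chetverikov, Kato and Koike [5] and by He and Cheng [8]. It requires expected counts much larger than $\log^3N$ when the Gaussian maximum has order $\sqrt{\log N}$, and for standardized counts this cannot be improved. A single signed likelihood root is known to have much better tails [13,19]. The difficulty is to retain that advantage for a field whose correlations come arbitrarily close to one.

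We prove the following results.

- For arbitrary Poisson means with noncentralities up to order $\sqrt{\log N}$, the field $(T_C)$ is approximated by a coordinatewise transformed Gaussian field, with an explicit error bound (Theorem 2.1). If the total noncentrality is of logarithmic order and the relative risks are close to one, the shifted field of [18] can be used (Corollary 2.1).
- For circular or elliptical windows on any planar map, the bound of Theorem 2.1 vanishes if $\min_i\mu_i/\log m\to\infty$ (Corollary 2.2).
- For the full circular scan on a regular map with comparable populations, no unit count needs to grow. If the expected unit counts stay away from zero, the approximation of [18] holds whenever their total diverges, uniformly over the local alternatives in condition (d) below (Theorem 2.2).
- For general collections, neither the logarithmic condition nor a restriction on overlap can be removed (Propositions 3.1 and 3.2).

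The proofs use smoothing and interpolation as in [2], an exponential tilt for each candidate as in [16], and a Chen–Stein argument [1]. The main step is to move the thresholds during the interpolation so that their large deviation rates stay constant. This cancels the leading error even when candidates almost coincide.

Section 2 contains the statements and proofs. Section 3 examines the conditions through examples, and Section 4 concludes.

## 2. Main result

For $x\in\mathbb R^m$ write $x(C)=\sum_{i\in C}x_i$ and $\|x\|^2=\sum_i\mu_ix_i^2$. The bracket $\langle\cdot,\cdot\rangle$ is the ordinary inner product. Put
$$
M=\mu(S),\quad q_C=\frac{\mu(C)}M,\quad \mu_i^0=Mp_{\{i\}},\quad \gamma_i=\frac{\mu_i}{\mu^0_i}-1,\quad \delta_C=\sqrt M\,r(q_C,p_C).
$$
Thus $\mu^0$ is the null mean with the same total, $1+\gamma_i$ is a relative risk, and $\delta_C$ is the noncentrality of $C$. Let
$$
\lambda=\min_{C\in\mathcal C}\mu^0(C),\qquad \nu=\min_i\mu_i,\qquad d=\max_i\#\{C\in\mathcal C: i\in C,\ \mu^0(C)\le\lambda^{20}\}.
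$$
The number $d$ measures the overlap of the smaller candidates only. Set $L=\log(N\lambda)$ and $D=\log(d\lambda)\le L$, and define
$$
\varepsilon=\sqrt{L/\lambda}+D\,\{\min(L/\lambda,\ D/\nu)\}^{1/8}.
$$
Fix $A\ge2$. We use the following regularity conditions.

(a) All $\mu_i$ are positive, the candidates are distinct with $0<p_C\le1/2$, and $\lambda\ge3$.

(b) The alternative satisfies one of the following:

- (b1) $\max_{C\in\mathcal C}|\delta_C|\le A\sqrt L$;
- (b2) $\sum_i\mu_i^0\gamma_i^2\le AL$.

A candidate with $p_C>1/2$ can be replaced by its complement, which only changes the sign of $T_C$. Condition (b2) implies (b1), because $\delta_C^2\le2\sum_i\mu_i^0\gamma_i^2$. Neither condition requires the true cluster to belong to $\mathcal C$. Throughout, $K$ and $c$ denote positive constants that depend only on $A$ and may change from line to line. The same applies to the constants in $O(\cdot)$.

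Let $\xi_i$ be independent standard normal variables, and set
$$
W_i=\sqrt{\mu_i}\,\xi_i,\qquad a_C=\frac{1_C-q_C}{\sqrt{Mq_C(1-q_C)}},\qquad Z_C=\langle a_C,W\rangle .
$$
Define $W^0$ and $Z^0$ in the same way from $\mu^0$. The law of $Z^0$ depends only on $\mathcal C$ and the population ratios, and it is the null field of [18]. Define the increasing function $g_C$ by
$$
g_C\big(\sqrt M\,r(x,q_C)\big)=\sqrt M\,r(x,p_C),\qquad 0\le x\le1,
$$
and extend it continuously to $\mathbb R$ with slope one. Put $G_C=g_C(Z_C)$. Then $g_C(0)=\delta_C$, and $G=Z^0$ under the null hypothesis.

Finally, $\rho(U,U')$ denotes the supremum of $|P(U\in\mathcal A)-P(U'\in\mathcal A)|$ over products $\mathcal A$ of closed intervals.

### 2.1. Comparison of Poisson and Gaussian fields

Let $r_0(y,a)=\operatorname{sgn}(y-a)\{2y\log(y/a)-2y+2a\}^{1/2}$, and let $\Phi$ be the standard normal distribution function. We use four published results.

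**(R1)** ([19], and [15] for the Poisson limit.) If $\Pi\sim\text{Poisson}(a)$ and $k\ge1$ is an integer, then $P(\Pi<k)\le\Phi(r_0(k,a))\le P(\Pi\le k)$.

**(R2)** ([6].) Suppose the $X_i$ are independent, the event $F_j$ depends only on $(X_i)_{i\in C_j}$, and each $i$ lies in at most $k$ of the sets $C_j$. Then $P(\bigcap_jF_j)\le\prod_jP(F_j)^{1/k}$.

**(R3)** ([12,3].) If $Z$ is Gaussian in $\mathbb R^p$ with unit variances, raising all thresholds by $\eta$ increases $P(Z\le t)$ by at most $\eta(\sqrt{2\log p}+2)$. Consequently,
$$
\rho(U',Z)\le\rho(U,Z)+P(\|U-U'\|_\infty>\eta)+K\eta\sqrt{\log(2p)}. \tag{2.1}
$$

**(R4)** ([4, Theorem 2.1].) Consider $n\ge2$ i.i.d. centered vectors in $\mathbb R^p$ whose coordinates have unit variance and subexponential norm bounded by a constant. Their normalized sum is within $K\{\log^5(pn)/n\}^{1/4}$, in the distance $\rho$, of the centered Gaussian vector with the same covariance.

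**Lemma 2.1.** (i) *If $Z$ is centered Gaussian with unit variances and $\eta\le1$, raising each $t_j$ by at most $\eta/(1+t_j^+)$ increases $P(Z\le t)$ by at most $K\eta$.*

(ii) *If $\|a_j\|=1$ and $\|a_j\|_\infty\le k^{-1/2}$ for $j\le p$, where $k\ge2$, then*
$$
\rho\Big(\big({\textstyle\sum_i}a_{ji}(Y_i-\mu_i)\big)_j,\ (\langle a_j,W\rangle)_j\Big)\le K\{\log^5(pk)/k\}^{1/4}.
$$

**Proof.** Part (i) is Nazarov's argument. By continuity we may take $Z$ nondegenerate, and view $\{Z\le t\}$ as a polyhedron in standard Gaussian space. Let $\chi_j=P(Z_k\le t_k\text{ for all }k\ne j\mid Z_j=t_j)$. The outside points whose nearest point is interior to facet $j$ have probability $\{1-\Phi(t_j)\}\chi_j$, and these sets are disjoint. Also,
$$
\partial_{t_j}P(Z\le t)=\Phi'(t_j)\chi_j\le K(1+t_j^+)\{1-\Phi(t_j)\}\chi_j .
$$
Hence $\sum_j(1+t_j^+)^{-1}\partial_{t_j}P(Z\le t)\le K$, and integration gives (i).

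For (ii), split the counts into $n=\lceil k\rceil$ independent Poisson vectors with mean $\mu/n$. After centering and multiplication by $\sqrt n$, each linear form has variance one and jumps of size at most $\sqrt2$. Its cumulant generating function is therefore bounded on $[-1,1]$, and (R4) applies. □

In the rest of this subsection we assume (a), (b1) and $\varepsilon\le c$ with $c$ sufficiently small. In particular, $L/\lambda$ is small and $\lambda$ is large. Taylor's formula gives
$$
r(x,p)=\sqrt p\,\phi(x/p,p),\qquad r_0(y,a)=\sqrt a\,\phi(y/a,0), \tag{2.2}
$$
where, with $v_s=1+s(v-1)$,
$$
\phi(v,p)=(v-1)\Big\{2\int_0^1\frac{(1-s)\,ds}{v_s(1-pv_s)}\Big\}^{1/2}.
$$
On $[3/4,5/4]\times[0,2/3]$ the function $\phi$ is smooth and $\partial_v\phi>0$. Since $r(\cdot,p)$ is increasing, (b1) and the smallness of $L/\lambda$ imply
$$
\frac{\mu(C)}{\mu^0(C)}=1+O\big(\sqrt{L/\lambda}\big),\qquad \|a_C\|_\infty\le\frac2{\sqrt{\mu^0(C)}},\qquad \nu\le2\lambda. \tag{2.3}
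$$

For $0\le\tau\le1$, let $P_\tau$ be a law under which $X_1,\dots,X_m$ are independent and $X_i$ is the sum of a centered $\text{Poisson}(\tau\mu_i)$ variable and an independent $N(0,(1-\tau)\mu_i)$ variable. The cumulant generating function of $X_i$ is $\mu_i\psi$, where
$$
\psi(z)=\tau(e^z-1-z)+(1-\tau)z^2/2 .
$$
We have $1/2\le\psi''\le2$ on $[-1/2,1/2]$. For $t^2\le a/8$, let $z=z(t,a)$ be the number with the sign of $t$ that solves
$$
a\{z\psi'(z)-\psi(z)\}=a\int_0^zs\psi''(s)\,ds=t^2/2, \tag{2.4}
$$
and put $b(t,a)=a\psi'(z)$. Then $|z|\le1/2$ and $t^2/2\le az^2\le2t^2$. Differentiating $zb-a\psi(z)=t^2/2$ in $\tau$ gives
$$
\partial_\tau b=az^2\int_0^1\frac{(1-u)^2}2e^{zu}\,du. \tag{2.5}
$$

Let $R_C=r_0(\mu(C)+X(C),\mu(C))$ under $P_1$, and let $R_C=X(C)/\sqrt{\mu(C)}$ under $P_0$. In both cases $R_C$ increases with $X(C)$ and equals $t$ when $X(C)=b(t,\mu(C))$. Call $C$ *small* if $\mu^0(C)\le\lambda^{14}$ and $M>\lambda^{20}$. Put $U_C=R_C$ for small $C$, and $U_C=\langle a_C,X\rangle$ otherwise.

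A rectangle for $U$ is a system of constraints $s_jU_{C_j}\le t_j$, $j\in J$, with $s_j=\pm1$ and distinct pairs $(C_j,s_j)$. Let $\Omega_j$ be the event that constraint $j$ is violated. For $\tau\in\{0,1\}$, let $\mathcal P_\tau(t)$ be the probability that none is violated.

Let $I\subseteq J$ index the constraints with small $C_j$. For $j\in I$ with $|t_j|\le3\sqrt L$, define
$$
\sigma_j^2=\mu(C_j),\quad z_j=z(s_jt_j,\sigma_j^2),\quad b_j=b(s_jt_j,\sigma_j^2),\quad \pi_j=e^{-(t_j^+)^2/2}.
$$
If $t_j>0$, put $u_j=z_j1_{C_j}$ and $\zeta_j=\exp\{z_j(X(C_j)-b_j)\}$. Otherwise put $u_j=0$ and $\zeta_j=1$. In either case $\zeta_j\ge1$ on $\Omega_j$.

**Lemma 2.2.** *Suppose $|t_j|\le3\sqrt L$ on $I$. For every $\tau$ and $j,k\in I$, we have $E\zeta_j=\pi_j$ and*
$$
E\sqrt{\zeta_j\zeta_k}\le\sqrt{\pi_j\pi_k}\,e^{-\|u_j-u_k\|^2/16}. \tag{2.6}
$$
*If $\sum_{I}\pi_j\le e^{4D}$, then*
$$
\sum_{j,k\in I}\mu(C_j\cap C_k)\sqrt{\pi_j\pi_k}\le e^{20D}. \tag{2.7}
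$$

**Proof.** The identity follows from (2.4). Inequality (2.6) follows by applying
$$
\psi\Big(\frac{x+y}2\Big)\le\frac{\psi(x)+\psi(y)}2-\frac{(x-y)^2}{16}
$$
in each unit. Each unit lies in $C_k$ for at most $2d$ indices $k\in I$. Hence the left side of (2.7) is at most $\sum_j2d\sigma_j^2\pi_j\le4d\lambda^{14}e^{4D}\le e^{20D}$. □

**Lemma 2.3.** *Let $M>\lambda^{20}$ and $\vartheta\ge\lambda^{-1/2}$. Suppose that $|t_j|\le2\sqrt L$ on $J$, that $2+|t_j|\le\vartheta\sigma_j$ on $I$, and that $\sum_I\pi_j\le e^{3D}$. Then $|\mathcal P_1(t)-\mathcal P_0(t)|\le KD\vartheta^{1/4}$.*

**Proof.** We may assume $D\vartheta^{1/4}\le c$. Put $B=\vartheta^{-1/4}$ and $\beta=B\vartheta$. Steps 1–3 use only the weaker assumptions
$$
|t_j|\le3\sqrt L\ \text{ on }J,\qquad 1+|t_j|\le\vartheta\sigma_j\ \text{ on }I,\qquad \textstyle\sum_I\pi_j\le e^{4D}. \tag{2.8}
$$

*Step 1: interpolation.* For $j\in I$ let $\beta_j=B(1+t_j^+)/\sigma_j\le\beta$. Define
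$$
w_j(x)=\begin{cases}\exp\{s_j\beta_j(x(C_j)-b_j)\},&j\in I,\\ \exp\{\lambda^2(s_j\langle a_{C_j},x\rangle-t_j)\},&j\notin I.\end{cases}
$$
Put $V=\sum_jw_j$, $f=e^{-V}$ and $h_j=w_jf$. The constant vectors $v_j=\nabla\log w_j$ satisfy $\|v_j\|\le\lambda^2$ and $\|v_j\|_\infty\le\beta$. For $j\notin I$ we also have $\|v_j\|_\infty\le2\lambda^{-5}$.

Suppose $y\in\mathbb C^m$ and $\max_k|\langle v_k,y\rangle|\le1/4$. Then $|w_k(x+y)|\le2w_k(x)$ and $\operatorname{Re}V(x+y)\ge3V(x)/4$. Direct differentiation and the Cauchy–Schwarz inequality give, for any real direction $v$,
$$
\begin{aligned}
|h_j(x+y)|&\le2w_je^{-V/2},\\
|\partial_v^2h_j(x+y)|&\le Kw_je^{-V/2}\Big\{\langle v_j,v\rangle^2+\sum_kw_k\langle v_k,v\rangle^2\Big\},
\end{aligned} \tag{2.9}
$$
where the right sides are evaluated at $x$.

Let $F(\tau)=E_\tau f(X)$, and recall that $f$ depends on $\tau$ through the $b_j$. Let $e_i$ be the $i$th coordinate vector. The derivatives of $f$ are bounded, and the Poisson and Gaussian generators give
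$$
F'(\tau)=E\partial_\tau f+\sum_i\mu_i\int_0^1\frac{(1-u)^2}2E\partial_i^3f(X+ue_i)\,du .
$$
Substitute $\partial_if=-\sum_jv_{ji}h_j$. By (2.9), the terms with $j\notin I$ contribute at most $K\lambda^{-5}\lambda^4E\{V(1+V)e^{-V/2}\}\le K/\lambda$. Therefore
$$
|F'(\tau)|\le\sum_{j\in I}\beta_j|\mathcal R_j|+K/\lambda, \tag{2.10}
$$
where
$$
\mathcal R_j=(\partial_\tau b_j)Eh_j(X)-\sum_{i\in C_j}\mu_i\int_0^1\frac{(1-u)^2}2E\partial_i^2h_j(X+ue_i)\,du .
$$

*Step 2: cancellation.* Fix $j\in I$ and write $z,b,\sigma$ for $z_j,b_j,\sigma_j$. Let $\bar e=\sigma^{-2}\sum_{i\in C_j}\mu_ie_i$, and define
$$
\kappa_{jk}=\sum_{i\in C_j}\mu_i\langle v_k,e_i-\bar e\rangle^2=\min_{\alpha\in\mathbb R}\sum_{i\in C_j}\mu_i(v_{ki}-\alpha)^2,
$$
$$
Q_j=\sum_k\kappa_{jk}E(w_jw_ke^{-V/2}),\quad Q_j'=E(w_j|\log w_j|e^{-V/2}),\quad Q_j''=E(w_je^{-V/2}).
$$
Put $y_0=1/(16\beta)$. For complex $|y|\le y_0$ and $|u|\le2$, consider the analytic functions $H(y)=Eh_j(X+y\bar e)$ and
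$$
\Delta(y,u)=\sum_{i\in C_j}\mu_iEh_j\{X+y\bar e+u(e_i-\bar e)\}-\sigma^2H(y).
$$
The term of $\Delta$ that is linear in $u$ vanishes, and $\langle v_j,e_i-\bar e\rangle=0$ for $i\in C_j$. Thus (2.9) gives $|\Delta|\le KQ_j$. By Cauchy's estimate, for $0\le u\le1$,
$$
\sum_{i\in C_j}\mu_iE\partial_i^2h_j(X+ue_i)=\frac{d^2}{du^2}\{\sigma^2H(u)+\Delta(u,u)\}=\sigma^2H''(u)+O(Q_j).
$$
Write $H(y)=e^{zy}\tilde H(y)$. Since $|z|\le2\beta$, the factors $e^{\pm zy}$ are bounded for $|y|\le y_0$. In $H''=e^{zu}(z^2\tilde H+2z\tilde H'+\tilde H'')$, the part $z^2e^{zu}\tilde H(0)$ cancels the first term of $\mathcal R_j$ exactly, by (2.5). Hence
$$
|\mathcal R_j|\le KQ_j+K\sigma^2\max_{[0,1]}\big(\beta|\tilde H'|+|\tilde H''|\big). \tag{2.11}
$$

To bound $\tilde H'$, apply the integration by parts formula
$$
E\{X_ih(X)\}=\mu_iE\big[\tau\{h(X+e_i)-h(X)\}+(1-\tau)\partial_ih(X)\big]
$$
to $h=h_j(\cdot+y\bar e)$, and sum over $i\in C_j$. As $|X(C_j)-b|=|\log w_j|/\beta_j$, we obtain for $|y|\le y_0-1$
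$$
bH(y)+O(Q_j'/\beta_j)=\sigma^2\big[\tau\{H(y+1)-H(y)\}+(1-\tau)H'(y)\big]+O(Q_j).
$$
Since $b=\sigma^2\{\tau(e^z-1)+(1-\tau)z\}$, this says that
$$
\Big|\tau e^z\int_0^1\tilde H'(y+u)\,du+(1-\tau)\tilde H'(y)\Big|\le\mathcal E:=\frac K{\sigma^2}\Big(Q_j+\frac{Q_j'}{\beta_j}\Big).
$$
Up to a factor in $[1/2,2]$, the expression on the left is an average of $\tilde H'$ over $[y,y+1]$.

Let $\mathcal M(s)=\max_{|y|\le s}|\tilde H'(y)|$. Cauchy's estimate bounds $|\tilde H''|$ by $\mathcal M(s+3)/2$ on $|y|\le s+1$. Therefore
$$
\mathcal M(s)\le2\mathcal E+\tfrac12\mathcal M(s+3),\qquad s\le y_0-4 .
$$
Also $\mathcal M(y_0-1)\le KQ_j''$ by (2.9). Iteration gives $\mathcal M(y_0/2)\le4\mathcal E+K2^{-y_0/7}Q_j''$. One more Cauchy estimate gives $|\tilde H''|\le K\beta\mathcal M(y_0/2)$ on $[0,1]$. Since $y_0\ge(D/c)^3/16$, we have $\sigma^22^{-y_0/7}\le1/\lambda$. Thus (2.11) yields
$$
\beta_j|\mathcal R_j|\le K(\beta_jQ_j+\beta Q_j'+Q_j''/\lambda). \tag{2.12}
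$$

*Step 3: summation.* Clearly $\sum_jQ_j''\le K$. For $j\in I$ we have $\zeta_j=w_j^{\alpha_j}$ with $0\le\alpha_j\le\sqrt2/B\le1/2$. Treating $w_j\le e^{-20D}$ separately gives
$$
w_j|\log w_j|\le20Dw_j+w_j^2+Ke^{-5D}\zeta_j .
$$
It follows that $\sum_IQ_j'\le KD$.

We split the pairs $(j,k)$ in $\sum_I\beta_jQ_j$ into three groups, and use $\sum_{j,k}w_jw_ke^{-V/2}\le K$.

- If $k\notin I$, then $\beta_j\kappa_{jk}\le\beta_j\sigma_j\|v_k\|\|v_k\|_\infty\le2/\lambda$. These pairs contribute at most $K/\lambda$.
- Let $k\in I$ and $\|u_j-u_k\|^2\le400D$. If $t_k\le1$, then $\kappa_{jk}\le\|v_k\|^2\le4B^2$. If $t_k>1$, then $v_k$ is a multiple of $u_k$ with factor at most $3B$. Since $u_j$ is constant on $C_j$, this gives $\kappa_{jk}\le9B^2\|u_j-u_k\|^2$. These pairs contribute at most $K\beta B^2D$.
- For the remaining pairs, use $\kappa_{jk}\le\mu(C_j\cap C_k)$ and $w_jw_ke^{-V/2}\le K\sqrt{\zeta_j\zeta_k}$. By (2.6) and (2.7), they contribute at most $Ke^{-5D}$.

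Since $\beta B^2=\vartheta^{1/4}$, (2.10) and (2.12) give
$$
|F(1)-F(0)|\le KD\vartheta^{1/4}. \tag{2.13}
$$

*Step 4: removal of the smoothing.* Put $\eta_j=40D/\{B(1+t_j^+)\}$ and let $\tau\in\{0,1\}$. On $|R_{C_j}|\le4\sqrt L$, the derivative of $R_{C_j}$ with respect to $X(C_j)$ is at most $2/\sigma_j$. Hence $s_jU_{C_j}\le t_j-\eta_j$ implies $w_j\le e^{-20D}$, and so $w_j\le e^{-10D}\zeta_j$, if $j\in I$. It implies $w_j\le e^{-2L}$ if $j\notin I$. In the same way, $s_jU_{C_j}>t_j+\eta_j$ implies $w_j\ge\lambda$. Using $1-f\le V$, we obtain
$$
\mathcal P_\tau(t-\eta)-K/\lambda\le F(\tau)\le\mathcal P_\tau(t+\eta)+K/\lambda .
$$
Lemma 2.1(i) gives $\mathcal P_0(t+\eta)-\mathcal P_0(t-\eta)\le KD/B$. Together with (2.13),
$$
(\mathcal P_1-\mathcal P_0)(t-\eta)\le KD\vartheta^{1/4},\qquad(\mathcal P_0-\mathcal P_1)(t+\eta)\le KD\vartheta^{1/4}.
$$
Any threshold vector allowed in the lemma can be written both as $t-\eta$ and as $t+\eta$, for vectors $t$ that satisfy (2.8). Indeed, these maps are continuous and onto, move each threshold by less than one, and change each $\pi_j$ by a bounded factor. This proves the lemma. □

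**Lemma 2.4.** *For every system of constraints, $|\mathcal P_1(t)-\mathcal P_0(t)|\le K\varepsilon$.*

**Proof.** First let $M\le\lambda^{20}$. Then all candidates are counted in $d$, so $N\lambda\le dM$ and $L\le20D$. With $\nu\le2\lambda$, this gives
$$
(L^9/\lambda)^{1/8}\le K\varepsilon. \tag{2.14}
$$
No candidate is small, and Lemma 2.1(ii) with $k=\lambda/4$ proves the claim.

Now let $M>\lambda^{20}$. The Chernoff and Bernstein inequalities give $P_\tau(\pm U_C>t)\le e^{-3t^2/8}$ for $0\le t\le2\sqrt L$. Deleting the constraints with $t_j>2\sqrt L$ therefore costs $K/\lambda$. If some $t_j<-2\sqrt D$, both probabilities are at most $1/\lambda$. So assume $-2\sqrt D\le t_j\le2\sqrt L$.

In this range the values of $r_0(\cdot,\sigma_j^2)$ at consecutive integers differ by $O(1/\sigma_j)$. Hence (R1) gives, for $j\in I$,
$$
P_1(\Omega_j)=\big\{1+O(\sqrt{L/\lambda})\big\}P_0(\Omega_j),\qquad P_0(\Omega_j)\ge c\pi_j/\sqrt L. \tag{2.15}
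$$
If $\sum_I\pi_j>e^{3D}$, then (R2) bounds both probabilities by $\exp\{-ce^{3D}/(d\sqrt L)\}\le1/\lambda$. So assume $\sum_I\pi_j\le e^{3D}$.

Let $I_0=\{j\in I:t_j>0,\ \nu t_j^2\ge1400D\sigma_j^2\}$. Lemma 2.3 applies to $J\setminus I_0$ with $\vartheta=K\{\min(L/\lambda,D/\nu)\}^{1/2}$, and it gives an error at most $K\varepsilon$. It remains to show that the constraints in $I_0$ factor out. We may assume $I_0$ is nonempty, which forces $\nu\ge1$.

For $j\in I_0$ and $k\in I\setminus\{j\}$, we have
$$
\|u_j-u_k\|^2\ge\nu z_j^2/2\ge350D .
$$
The first inequality is immediate if $C_j\not\subseteq C_k$, or if $C_j=C_k$ with opposite signs. If $C_j\subsetneq C_k$, it follows from $(z_j-u)^2+u^2\ge z_j^2/2$. Also $\pi_j\le e^{-700D}$. Write $k\sim j$ if $k\in I$ and $C_k$ meets $C_j$, in which case $\mu(C_j\cap C_k)\ge1$. Lemma 2.2 gives
$$
\sum_{j\in I_0}\sum_{k\sim j}\big\{1_{k\ne j}P_\tau(\Omega_j\cap\Omega_k)+P_\tau(\Omega_j)P_\tau(\Omega_k)\big\}\le K/\lambda. \tag{2.16}
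$$

For $0\le s\le1$ put
$$
\Psi_s=\prod_{k\in J\setminus I_0}1_{\Omega_k^c}\prod_{j\in I_0}(1-s1_{\Omega_j}),\qquad \Xi(s)=E_\tau\Psi_s,\qquad\Theta_\tau=\sum_{j\in I_0}P_\tau(\Omega_j).
$$
Then $\Xi'(s)=-\sum_{I_0}E_\tau(1_{\Omega_j}\Psi_s^{(j)})$, where $\Psi_s^{(j)}$ omits factor $j$. Let $X'$ be obtained from $X$ by resampling the units in $C_j$. It is independent of $\Omega_j$. We replace $\Psi_s^{(j)}(X)$ by $\Psi_s(X')$. Summed over $j$, the error caused by the factors in $I$ is bounded by (2.16).

For the other factors, note that $\sigma_j^2\le L\nu\le2\lambda^2$, so $C_j$ has at most $L$ units. Except with probability $KLe^{-c\lambda^2}$, all $|X_i|$ and $|X_i'|$ in $C_j$ are at most $\lambda^2$. Then each $U_{C_k}$ with $k\notin I$ changes by at most $4\lambda^{-4}$. The product of the corresponding indicators can change only if $X'$ satisfies these constraints with thresholds $t_k+4\lambda^{-4}$ but not with thresholds $t_k-4\lambda^{-4}$. This event is independent of $\Omega_j$. Its probability is at most $K/\lambda$, by (R3) and Lemma 2.1(ii).

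Consequently $|\Xi'(s)+\Theta_\tau\Xi(s)|\le K(1+\Theta_\tau)/\lambda$. Multiplying by $e^{-\Theta_\tau(1-s)}$ and integrating gives
$$
|\mathcal P_\tau(t)-e^{-\Theta_\tau}\Xi(0)|\le K/\lambda .
$$
The two values of $\Xi(0)$ were compared by Lemma 2.3. By (2.15), $|e^{-\Theta_1}-e^{-\Theta_0}|\le K\sqrt{L/\lambda}$. □

### 2.2. Asymptotic distributions under local alternatives

**Theorem 2.1.** *Under conditions* (a) *and* (b1), $\rho\big((T_C)_{C\in\mathcal C},(G_C)_{C\in\mathcal C}\big)\le K\varepsilon$. *In particular,*
$$
\sup_x\Big|P(2\log\Lambda\le x)-P\Big(\max_{C\in\mathcal C}G_C^2\le x\Big)\Big|\le K\varepsilon .
$$
*The same bound holds for the one-sided statistics, with $G_C^+$ or $G_C^-$ in place of $G_C$.*

**Proof.** We may assume $\varepsilon\le c$. By (2.2) and (2.3), for $|z|=O(\sqrt L)$ and the corresponding $x$,
$$
g_C'(z)=\frac{\sqrt{q_C}\,\partial_v\phi(x/p_C,p_C)}{\sqrt{p_C}\,\partial_v\phi(x/q_C,q_C)}=1+O(|q_C/p_C-1|). \tag{2.17}
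$$
With probability at least $1-K/\lambda$, Bernstein's inequality gives $Y=M+O(\sqrt{ML})$ and $Y_C=\mu(C)+O(\sqrt{\mu(C)L})$ for all $C$. We work on this event and take $X_i=Y_i-\mu_i$.

Put $R_C^*=\sqrt M\,r(Y_C/Y,q_C)=O(\sqrt L)$. Since $T_C=\sqrt{Y/M}\,g_C(R_C^*)$, (2.17) gives
$$
g_C^{-1}(T_C)=R_C^*+O(L/\sqrt M).
$$
If $C$ is not small, expanding $\phi$ at $v=1$ gives $R_C^*=U_C+O(L/\sqrt{\mu(C)})$. If $C$ is small, use $\phi(v,q)=\phi(v,0)+O(q|v-1|)$ and $MY_C/Y=Y_C+O(\mu(C)\sqrt{L/M})$. These give $R_C^*=U_C+O(\sqrt{Lq_C})$.

On the Gaussian side take $X=W$. Then $U_C=Z_C$ unless $C$ is small, and for small $C$
$$
\operatorname{Var}(U_C-Z_C)=2\big(1-\sqrt{1-q_C}\big)\le2q_C .
$$
So these differences are all $O(\sqrt{Lq_C})$ with probability at least $1-K/\lambda$.

All the errors above are at most $K\lambda^{-2}$ if $M>\lambda^{20}$, and at most $KL/\sqrt\lambda$ otherwise. Lemma 2.4 and (2.1), together with (2.14) in the second case, give $\rho((g_C^{-1}(T_C))_C,Z)\le K\varepsilon$. Increasing homeomorphisms of the coordinates preserve rectangles, which proves the theorem. □

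Let $c_\alpha$ be the upper $\alpha$ quantile of $\max_C|Z_C^0|$. By Theorem 2.1, the test that rejects when $2\log\Lambda>c_\alpha^2$ has size $\alpha+O(\varepsilon)$. Under (b1) its power is
$$
1-P\{g_C^{-1}(-c_\alpha)\le Z_C\le g_C^{-1}(c_\alpha)\text{ for all }C\}+O(\varepsilon).
$$
The next result replaces $G$ by a shift of the null field.

**Corollary 2.1.** *Under conditions* (a) *and* (b2),
$$
\rho(T,Z^0+\delta)\le K\big(\varepsilon+D\max_i|\gamma_i|\big).
$$

**Proof.** Put $\gamma^*=\max_i|\gamma_i|$ and assume $\varepsilon+D\gamma^*\le c$. Define
$$
\omega_C^2=\frac{\sum_{i\in C}\mu_i^0\gamma_i^2}{\mu^0(C)}+\frac{\sum_{i\notin C}\mu_i^0\gamma_i^2}{M-\mu^0(C)}\le2\gamma^{*2}.
$$
Then $|q_C/p_C-1|\le\omega_C$. The coefficient of $\xi_i$ in $Z_C$ is $\sqrt{1+\gamma_i}\,\{1+O(\omega_C)\}$ times its coefficient in $Z_C^0$. Hence $\operatorname{Var}(Z_C-Z_C^0)\le K\omega_C^2$. By (2.17), $|G_C-Z_C-\delta_C|\le K\omega_C|Z_C|$ whenever $Z_C=O(\sqrt L)$.

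The set $\mathcal B=\{C:\omega_C>\lambda^{-2}\}$ has at most $e^{20D}$ members. If $M\le\lambda^{20}$, this follows from $L\le20D$. Otherwise the second term of $\omega_C^2$ is at most $2AL\lambda^{-20}$, so every $C\in\mathcal B$ satisfies $\sum_{i\in C}\mu_i^0\gamma_i^2\ge\mu^0(C)/(2\lambda^4)$. By (b2) such a candidate is counted in $d$, and summation gives $\#\mathcal B\le2AdL\lambda^3\le e^{20D}$.

With probability at least $1-K/\lambda$, it follows that $|G_C-Z_C^0-\delta_C|$ is at most $K\gamma^*\sqrt D$ on $\mathcal B$ and at most $K\lambda^{-2}\sqrt L$ elsewhere. Applying (R3) separately to these two blocks gives $\rho(G,Z^0+\delta)\le K(D\gamma^*+1/\lambda)$. □

In the setting of [18], $N$ is fixed, $\gamma^*=O(\lambda^{-1/2})$, and $\delta_C$ converges to the mean given there. Thus Corollary 2.1 contains Theorem 2.2 of that paper.

Now give the units distinct centroids $x_i$ in the plane. The *circular window* $C(i,k)$ consists of the $k$ units nearest to $x_i$, with ties broken by a fixed rule. Elliptical windows are circular windows after a linear change of coordinates.

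**Corollary 2.2.** *Assume* (a), (b1), $m\ge3$ *and $\nu\ge\lambda^{-A}$. Let $\mathcal C$ consist of circular windows, or of elliptical windows with at most $A$ combinations of shape and angle. Suppose that either*

(i) $\lambda/\{\log m\,(\log\lambda)^8\}\to\infty$, *or*

(ii) $\lambda/\log m\to\infty$ *and* $\nu/(\log\log m)^9\to\infty$.

*Then $D=O(\log\lambda)$ and $\varepsilon\to0$. Condition* (ii) *holds whenever $\nu/\log m\to\infty$.*

**Proof.** We use the cone argument of Stone [17]. Split the plane at a centroid $x$ into seven equal sectors. In one sector, consider the centers of windows that have at most $k$ units and contain $x$. The window of the farthest such center contains all the others. So there are at most $7k$ such centers in total, and at most $7k^2$ such windows for each shape.

We have $L\le K\log m+\log\lambda=o(\lambda)$. By (2.3), a candidate counted in $d$ has at most $2\lambda^{20}/\nu$ units. Hence $D=O(\log\lambda)$, and (i) gives $\varepsilon\to0$. Under (ii), the terms of the sequence with $\lambda\ge\log^2m$ satisfy (i). For the other terms, $D=O(\log\log m)$ and $D^9/\nu\to0$. The last assertion holds because (b1) implies $\nu\le K(\lambda+L)$. □

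### 2.3. The circular scan with bounded counts

If the expected unit counts stay bounded, the statistics $T_C$ of single units are not close to normal. The full circular scan nevertheless has a Gaussian approximation. Put $\ell=\log M$ and consider the following conditions.

(c) There are $m\ge2$ centroids in a square, at mutual distances at least one, and every point of the square is within distance $A$ of a centroid. Moreover $\max_in_i\le A\min_in_i$ and $\min_i\mu_i^0\ge1/A$. The collection $\mathcal C$ consists of all circular windows with $p_C\le1/2$.

(d) $\sum_i\mu_i^0\gamma_i^2\le A\ell$ and $\max_i|\gamma_i|\le(\log\ell)^{-6}$.

We need an expansion that is valid for small counts. If $Y_C,\mu^0(C)\le b\le M/4$ and $|Y/M-1|\le\eta\le1/4$, expanding the second logarithm in $r$ gives
$$
T_C^2=r_0(Y_C,\mu^0(C))^2+O(b\eta+b^2/M). \tag{2.18}
$$

**Lemma 2.5.** *Suppose $\min_i\mu_i\ge1/(2A)$, $t\ge2$ and $a^*\ge8t^2$. For nested nonempty sets $C_1\subset C_2\subset\cdots$ with $\mu(C_k)\le a^*$, and for $\tau\in\{0,1\}$,*
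$$
P_\tau\big(\max_k|R_{C_k}|>t\big)\le Kte^{-t^2/2}\log(a^*/t^2).
$$

**Proof.** First consider the sets with $\mu(C_k)\le8t^2$. There are at most $Kt^2$ of them, so for $\tau=0$ a union bound gives $Kte^{-t^2/2}$.

For $\tau=1$, represent the counts by a unit rate Poisson process $\Pi$. We have $P\{\Pi(8t^2)>24t^2\}\le e^{-t^2}$. Fix an integer $0\le y\le24t^2$. If $\Pi(a)=y$ and $r_0(y,a)>t$ for some $a$, then $\Pi(a')\ge y$, where $r_0(y,a')=t$. If instead $r_0(y,a)<-t$, then $\Pi(a'')\le y$, where $r_0(y,a'')=-t$. By (R1) and Stirling's formula, each of these events has probability at most
$$
e^{-t^2/2}\{1/t+\max(y,1)^{-1/2}\}.
$$
Summation over $y$ gives $Kte^{-t^2/2}$.

Next cover $[8t^2,a^*]$ by $Kt\log(a^*/t^2)$ intervals $[a,a(1+1/t)]$. Fix one interval and a sign $s$, and let $z=z(st,a)$. For $a'$ in the interval, (2.4) shows that $z'=z(st,a')$ satisfies $|z-z'|\le K/\sqrt a$. If $\mu(C_k)=a'$ and $sR_{C_k}>t$, then
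$$
zX(C_k)-a'\psi(z)\ge t^2/2-a'(z-z')^2\ge t^2/2-K .
$$
The sequence $\exp\{zX(C_k)-\mu(C_k)\psi(z)\}$ is a positive martingale with mean one. By its maximal inequality, each interval contributes at most $Ke^{-t^2/2}$. □

**Theorem 2.2.** *As $M\to\infty$, uniformly over the maps and alternatives that satisfy* (c) *and* (d),
$$
\sup_x\Big|P(2\log\Lambda\le x)-P\Big(\max_{C\in\mathcal C}(Z_C^0+\delta_C)^2\le x\Big)\Big|\to0 .
$$
*The same holds for the one-sided statistics, with the positive or negative part of $Z_C^0+\delta_C$.*

**Proof.** Take any sequence of such models. Put $\lambda_0=\ell(\log\ell)^{10}$, $\mathcal C_0=\{C\in\mathcal C:\mu^0(C)<\lambda_0\}$ and $\mathcal C_1=\mathcal C\setminus\mathcal C_0$.

*Step 1: the windows in $\mathcal C_1$.* Compute $\lambda$, $N$, $L$ and $D$ for $\mathcal C_1$. If $\mathcal C_0$ is empty, then $\lambda\asymp M/m$ and $m/2\le N\le m^2$. Otherwise $M/m\le K\lambda_0$, $\log m\sim\ell$, $\lambda\asymp\lambda_0$ and $cm/\lambda_0\le N\le m^2$. In both cases $L\asymp\ell$, so (b2) holds with a larger constant. Corollary 2.2(i) gives $D=O(\log\lambda)$ and $\varepsilon\to0$.

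Also $D\max_i|\gamma_i|\to0$. In the first case this follows from $\gamma_i^2\le K\ell/\lambda$, and in the second from the last part of (d). Corollary 2.1 now shows that
$$
\rho\big((T_C)_{\mathcal C_1},(Z_C^0+\delta_C)_{\mathcal C_1}\big)\to0. \tag{2.19}
$$

We may therefore assume that $\mathcal C_0$ is nonempty. Define $t>1$ by
$$
mte^{-t^2/2}=(\log\ell)^{-1/2},
$$
so that $t^2\sim2\ell$. We show that, with probability tending to one, neither field exceeds $t$ in absolute value on $\mathcal C_0$, while $Z^0+\delta$ takes values above $t$ and below $-t$ on $\mathcal C_1$. Together with (2.19), the first fact proves the theorem for $x\ge t^2$. The second shows that both distribution functions tend to zero for $x<t^2$.

Call a window *short* if it has at most $\ell^{3/2}$ units. All members of $\mathcal C_0$ are short, and short windows have $\mu^0(C)\le\ell^3$. Put $R_C^0=W^0(C)/\sqrt{\mu^0(C)}$. Since $\operatorname{Var}(Z_C^0-R_C^0)\le2p_C$, we have $Z_C^0=R_C^0+o_P(1/\ell)$ uniformly over short windows.

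By (d), at most $K\ell^7$ units have $|\gamma_i|>\ell^{-3}$. Call a center *good* if its short windows contain none of these units. By the cone argument, at most $\ell^K$ centers are not good. Short windows with good centers have $\delta_C=O(\ell^{-3/2})$, and all members of $\mathcal C_0$ have $\delta_C=o(t)$.

*Step 2: the windows in $\mathcal C_0$.* With probability tending to one, $Y_C\le\ell^2$ on $\mathcal C_0$ and $|Y/M-1|\le M^{-1/3}$. With $R_C=r_0(Y_C,\mu(C))$, (2.18) then gives
$$
T_C^2=R_C^2+2\{Y_C-\mu(C)\}\log\frac{\mu(C)}{\mu^0(C)}+r_0(\mu(C),\mu^0(C))^2+o(1).
$$
For good centers the right side is $R_C^2+o(1)$. Apply Lemma 2.5 at level $t-1/t$ to $R_C$ and to $R_C^0$, one center at a time. The probability that either field exceeds $t$ in absolute value at a good center is at most
$$
Kmte^{-t^2/2}\log\log\ell+o(1)\to0 .
$$

The other centers have at most $\ell^K$ windows in $\mathcal C_0$. With probability tending to one, all of these satisfy $|R_C|\le t/2$, $|R_C^0|\le t/2$ and $|Y_C-\mu(C)|\le\sqrt{\lambda_0\ell}$. By (d), both $T_C^2$ and $(Z_C^0+\delta_C)^2$ are then at most $t^2/4+o(\ell)$.

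*Step 3: exceedances in $\mathcal C_1$.* By (c), we can choose $cm$ good centers at mutual distances at least $7A$ and at distance at least $\ell$ from the boundary. At each of them take the windows with
$$
k_s=\lfloor\ell(1+1/\ell)^s\rfloor\ \text{ units},\qquad s=0,1,\dots,\lfloor\tfrac12\ell\log\ell\rfloor .
$$
These windows are short. Let $\mathcal N$ count those with $R_C^0>t'=t+1/t$. Then
$$
E\mathcal N\ge cm\,\ell\log\ell\,\{1-\Phi(t')\}\ge c\sqrt{\log\ell}\to\infty .
$$
Disjoint windows give independent variables. For two intersecting windows, the correlation $\varrho$ satisfies $1-\varrho\ge c|C\triangle C'|/\max(|C|,|C'|)$. Considering the sum of the two variables gives
$$
P(R_C^0>t',\,R_{C'}^0>t')\le\{1-\Phi(t')\}e^{-t^2(1-\varrho)/4}. \tag{2.20}
$$
For a common center, $1-\varrho\ge c\min(1,|s-s'|/\ell)$. So the last factor in (2.20) has a bounded sum over $s'$.

Now let $C$ and $C'$ have different centers $x$ and $x'$, and let $C$ have the larger radius $\varsigma$. By (c), $c\ell^{1/2}\le\varsigma\le K\ell^{3/4}$, and both windows have at most $K\varsigma^2$ units. Consider the points $x+(\varsigma-2A)u$, where $u$ is a unit vector with $\langle u,x-x'\rangle\ge|x-x'|/2$. Each is more than $\varsigma+A$ away from $x'$. Each is therefore within distance $A$ of a centroid in $C\setminus C'$. These points form an arc of length at least $c\varsigma$, so $|C\setminus C'|\ge c\varsigma$. It follows that $t^2(1-\varrho)\ge c\ell^{1/4}$.

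Each chosen window meets at most $\ell^K$ others. Hence (2.20) gives $\operatorname{Var}\mathcal N\le KE\mathcal N$, and $P(\mathcal N>0)\to1$. Thus, with probability tending to one, some window has $Z_C^0+\delta_C>t$, and by Step 2 it belongs to $\mathcal C_1$. The argument for values below $-t$ is the same. □

## 3. Examples

Both examples are under the null hypothesis with equal populations, so $G=Z^0$ and every unit has mean $\nu$. We write $\rho_\Lambda$ for the Kolmogorov distance between $2\log\Lambda$ and $\max_C(Z_C^0)^2$.

### 3.1. Disjoint candidates

**Proposition 3.1.** *Let $\mathcal C$ consist of the $m$ single units, and let $3\le\lambda\le m^{1/4}$. For all large $m$,*
$$
\rho_\Lambda\ge c\min\big(1,\sqrt{\log m/\lambda}\big).
$$

**Proof.** Denote the minimum by $s$, so that $s\ge m^{-1/8}$, and let $H(y)=r_0(y,\lambda)^2$. Apply (2.18) with $b=K(\lambda+\log m)$ and $\eta=K\sqrt{\log m/M}$. With probability $1-O(1/m)$, the statistic $2\log\Lambda$ is within $O(m^{-1/3})$ of a value of $H$ at an integer. With the same probability, $\max_C(Z_C^0)^2=\max_i\xi_i^2+O(m^{-1/3})$.

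Choose $x_m\sim2\log m$ with $mP(\xi_1^2>x_m)=1$. The density of $\max_i\xi_i^2$ is at least $c$ on $[x_m,x_m+1]$. Wherever $H(y)\ge\log m$, we have $|H'(y)|=2|\log(y/\lambda)|\ge cs$. Since $H$ has two monotone branches, at most $K/s$ of its values at integers lie in $[x_m,x_m+1]$. Some subinterval of length $cs$ therefore contains none of them. Its middle third has probability $O(1/m)$ for $2\log\Lambda$, and at least $cs$ for the Gaussian maximum. □

Here $d=1$ and $\nu=\lambda$. For $3\le\lambda\le m^{1/4}$ and $m\to\infty$, the approximation thus holds if and only if $\lambda/\log m\to\infty$. The bound of Theorem 2.1 has the exact order when $\log m\le\lambda\le(\log m)^{5/4}$. The example also shows that Theorem 2.2 relies on the presence of windows of many sizes.

For $x=o(\sqrt a)$, (2.2) gives
$$
r_0(a+x\sqrt a,a)=x-\{1+o(1)\}\frac{x^2}{6\sqrt a}. \tag{3.1}
$$
Suppose $\log m\ll\lambda\ll\log^3m$ in this example. Then the largest standardized count exceeds the largest signed root by about $\log m/(3\sqrt\lambda)$. This is much more than the spread $1/\sqrt{\log m}$ of the Gaussian maximum. Hence the Gaussian approximation is false for standardized counts in this range, although it holds for the scan statistic.

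### 3.2. Candidates with a common unit

**Proposition 3.2.** *Let $\mathcal C=\{\{1,i\}:2\le i\le m\}$. If $\nu/\log m\to\infty$ and $\nu/\log^2m\to0$, then $\rho_\Lambda\to1$.*

**Proof.** Put $u=\sqrt{2\log m}$. Clearly $\max_C|Z_C^0|=u/\sqrt2+O_P(1)$. By (R1), $\max_{i\ge2}r_0(Y_i,\nu)=u+O_P(1)$. Hence (3.1) gives
$$
\max_{i\ge2}\frac{Y_i-\nu}{\sqrt\nu}=u+\{1+o_P(1)\}\frac{u^2}{6\sqrt\nu}+O_P(1).
$$
Add $Y_1=\nu+O_P(\sqrt\nu)$, apply (3.1) with $a=2\nu$, and use (2.18). This yields
$$
\sqrt{2\log\Lambda}\ge\frac u{\sqrt2}+\{1+o_P(1)\}\frac{u^2}{12\sqrt{2\nu}}+O_P(1).
$$
The middle term tends to infinity, which proves the claim. □

In this example the growth conditions of Corollary 2.2(ii) hold, but $d=m-1$. Some restriction on overlap is therefore necessary.

## 4. Conclusion

The Gaussian description of the spatial scan statistic under local alternatives extends to growing maps. For circular and elliptical windows on an arbitrary map, expected unit counts of larger order than $\log m$ suffice. For the full circular scan on a regular map with comparable populations, expected unit counts bounded away from zero suffice under condition (d). In both settings, the critical value comes from a Gaussian field that depends only on the candidates and the population ratios.

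Several questions remain. The exponents $1/8$, $8$, $9$ and $20$ come from the proof, and we do not claim that they are optimal. When the expected counts are a large power of $\log N$, the general theorems in [5,8] give faster rates for standardized counts. Theorem 2.2 is stated without a rate, and we have not assessed its accuracy by simulation. Finally, our results concern the statistic and its power, and they do not address consistency of the detected cluster on growing maps.
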